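# Long-delay coherent feedback of a generic detuned $N$-level atom: photon fermionization and random-matrix statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a ladder-type $N$-level atom in a cavity closed by a long waveguide loop. The fully excited atom releases $n=N-1$ photons. A photon in the loop returns to the cavity once per round trip, and is then either sent round again or lost. We ask how likely it is that all $n$ photons survive $m$ round trips, and how the survivors are arranged. We answer this for every $N\ge3$, as $m\to\infty$ with a delay of at least $m^2$ cavity lifetimes. We assume that the lowest transition is detuned from the cavity and that three explicit two-photon interaction coefficients are nonzero. The photons sort into two groups, one at each dressed frequency, and survival with group sizes $p$ and $q$ has probability $(C_p+o(1))m^{-(p^2+q^2)/2}$. The constants are positive for almost all parameters of the upper transitions, and always when $N=3$. When they are positive, the total survival probability has order $m^{-\lceil n^2/2\rceil/2}$, against $m^{-n/2}$ for a harmonic ladder. Given survival and the group sizes, the rescaled photon times then converge to the eigenvalues of two independent matrices from the Gaussian unitary ensemble.

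## I. Introduction

In coherent feedback control, the output field of a quantum system is returned to it without being measured. When a waveguide carries the field, its travel time becomes a design parameter, and the photons in flight become part of the state of the network [2]–[4]. With one excitation the dynamics is a linear delay equation. With several excitations the photons interact each time they meet at the atom.

Ding and Zhang [1] studied such a network with a ladder-type $N$-level atom in a cavity, as a source of $n=N-1$ photons. For a delay much longer than the atomic lifetime, they analyzed the emission before the first photon returns. The later round trips raise a different question. The cavity sends a single photon back into the loop with certainty at two frequencies only, so each round trip is a filter. For one excitation, repeated filtering of this kind gives a survival probability of order $m^{-1/2}$ after $m$ round trips, as found for a giant atom in [5]. Independent photons would give $m^{-n/2}$. The filtered pulses become long and dilute, which suggests that the nonlinearity of the atom might cease to matter. Does it?

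Recent exact work on delayed feedback with several excitations treats bound states in the continuum [6], [7] and the decay of a doubly excited ladder emitter [8]. Single scattering events with any number of photons are also well understood [9], [10]. Separately, loss is known to make one-dimensional bosons behave like fermions [11], and fermionized photons have been proposed in nonlinear media [12], [13]. Power laws have been derived for two particles with contact loss [14] and for photon pairs crossing a long chain of emitters [15]. To our knowledge, the survival law and the conditional state of an arbitrary number of interacting photons in a feedback loop have not been determined.

In this paper we determine both for a generic detuned ladder and a long loop (Theorem 1). The nonlinearity always matters in this setting, however weak it is. Photons at the same dressed frequency become free fermions, the survival exponent becomes quadratic in $n$, and the photon times follow the Gaussian unitary ensemble (GUE). The classical analogue is a family of random walks killed on collision [16], [17]. Our kernel is complex, contains interactions of all orders up to $n$, and has two drift velocities, so those results do not apply to it. The main tool is a dissipation inequality, obtained by writing one round trip as an average of $2^n$ scattering operators. We combine it with Kato's smoothness method [18], Davies' weighted estimates [19], and an iteration over scales in the spirit of [20].

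Section II gives the model and the main result, and Section III proves the dissipation inequality. Sections IV and V treat photons at one and at both dressed frequencies. Section VI shows that the leading constants are positive, with the three-level atom as an example. Section VII concludes.

We set $\hbar$ and the field velocity equal to 1. The letters $C,c$ denote positive constants, independent of $m$ and of the delay.

## II. Coherent feedback of an $N$-level atom with a long waveguide

### A. The round-trip map

The atom has levels $|0\rangle,\dots,|n\rangle$, lowering operators $\sigma_j^-=|j-1\rangle\langle j|$, couplings $\gamma_j>0$ and detunings $\delta_j\in\mathbb R$. Put $E_j=\delta_1+\dots+\delta_j$. In the frame rotating at the cavity frequency $\Delta_0$, the Hamiltonian of [1] is

$$
\begin{aligned}
H(t)&=H_S-\int_{\mathbb R}\big[G(k,t)a^\dagger d_k+G^*(k,t)a\,d_k^\dagger\big]dk,\\
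H_S&=\sum_{j=1}^n\Big[E_j|j\rangle\langle j|-\gamma_j(\sigma_j^-a^\dagger+\sigma_j^+a)\Big],
\end{aligned}\tag{1}
$$

where $a$ is the cavity mode, $d_k$ are the waveguide modes, and $G(k,t)=G_0\sin(kL)e^{-i(k-\Delta_0)t}$. We work directly from (1) and do not use the closed delay equations of [1]. With $\tau=2L$ and $\kappa=\pi|G_0|^2/2>0$,

$$
\int G(k,t)d_k\,dk=\sqrt\kappa\,\big[b(t)-e^{i\Delta_0\tau}b(t-\tau)\big],\qquad [b(t),b^\dagger(u)]=\delta(t-u).\tag{2}
$$

The field $b(u)$ meets the cavity at times $u$ and $u+\tau$. A photon in this field is *in the loop* between these times and has *escaped* afterwards. Write $|j,k\rangle$ for atomic level $j$ with $k$ cavity photons. The initial state is $|n,0\rangle$, with the waveguide empty.

Between exchanges with the waveguide, the atom and cavity evolve with

$$A=-iH_S-\kappa a^\dagger a .$$

On the sector with $j$ excitations, $1\le j\le n$, the matrix $A$ is Hurwitz. Indeed, $A+A^\dagger=-2\kappa a^\dagger a$, so an eigenvector with imaginary eigenvalue would be a multiple of $|j,0\rangle$. This is excluded by $\gamma_j\ne0$.

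An $n$-photon amplitude is a function on $\mathbb W_n=\{t_1<\dots<t_n\}$. Let $\mathcal S_n$ be the space of amplitudes with $(1+|t|)^K\psi\in L^2$ for every $K$. Define

$$
\psi_0(s)=\kappa^{n/2}\langle0,0|ae^{(s_n-s_{n-1})A}a\cdots ae^{s_1A}|n,0\rangle\,1_{s_1>0},\tag{3}
$$

and let $R=R_n$ be the operator on $L^2(\mathbb W_n)$ with kernel

$$
R(s,t)=\kappa^n\langle0,0|\,\mathcal T\prod_{j=1}^na(s_j)a^\dagger(t_j)\,|0,0\rangle .\tag{4}
$$

Here $\mathcal T$ puts later times on the left and inserts $e^{uA}$ for each gap of length $u$. Thus $\psi_0\in\mathcal S_n$ describes emission of all photons into the loop. The operator $R$ absorbs the returning photons and emits them all into the loop again. Kernels of this form are standard in few-photon scattering [9].

**Proposition 1.** *Let $m\ge1$ and $\kappa\tau\ge m^2$. At time $(m+\frac12)\tau$, the component of the state in which no photon has escaped equals $|0,0\rangle\otimes(R^m\psi_0)(\cdot-m\tau)$, up to a global phase and an error of norm at most $Ce^{-c\tau}$.*

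The proof is given in Appendix A.

### B. Main result

We use $\hat\psi(\omega)=\int e^{i\omega\cdot t}\psi(t)dt$, identify $\omega_j$ with $i\partial_{t_j}$, and write $\Omega=\sum_j\omega_j$ for the total frequency. Since $R$ commutes with common translations of all times, it commutes with functions of $\Omega$.

For one photon, $R_1$ is convolution with $\rho(t)=\kappa\langle0,1|e^{tA}|0,1\rangle1_{t>0}$. Its transfer function is

$$
r(\omega)=\frac{\kappa}{\kappa-ih(\omega)},\qquad h(\omega)=\omega-\frac{\gamma_1^2}{\omega-\delta_1}.\tag{5}
$$

The zeros of $h$ are the dressed frequencies $\lambda_\pm$, which solve $\lambda(\lambda-\delta_1)=\gamma_1^2$. We label them so that $|\lambda_+|\ge|\lambda_-|$, and call $\sigma=\pm$ the *colour*. The function $1-|r|^2=|1-r|^2$ is comparable to $\min\{1,\operatorname{dist}(\omega,\{\lambda_\pm\})^2\}$. Near $\lambda_\sigma$,

$$
r(\lambda_\sigma+\xi)=e^{iv_\sigma\xi-D_\sigma\xi^2+O(\xi^3)},\qquad
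v_\sigma=\frac{1+\lambda_\sigma^2/\gamma_1^2}{\kappa},\qquad
D_\sigma=\frac{v_\sigma^2}{2}+\frac{i\lambda_\sigma^3}{\kappa\gamma_1^4}.\tag{6}
$$

Put $\varsigma_\sigma=(\operatorname{Re}D_\sigma^{-1})^{-1/2}$. The interaction of two photons with total frequency $\Omega$ will be proportional to

$$
\nu(\Omega)=2\gamma_1^2(\Omega-E_2)-\gamma_2^2(\Omega-2E_1).\tag{7}
$$

**Assumption 1.** We have $\delta_1\ne0$, so that $v_+>v_-$. Moreover, $\nu$ is nonzero at $2\lambda_+$, $2\lambda_-$ and $\lambda_++\lambda_-$.

Observe the network at time $(m+\frac12)\tau$. The *offset* of a photon in the loop is its last emission time minus $m\tau$. Let $P_m$ be the probability that no photon has escaped. Let $P_m^p$ be the probability that all $n$ photons are in the loop and exactly $p$ offsets exceed $m(v_++v_-)/2$. On this event, write the ordered offsets as $(y,x)\in\mathbb W_q\times\mathbb W_p$, where $q=n-p$.

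Finally, let $\Delta(z)=\prod_{i<j}(z_j-z_i)$. We denote by $\mathrm{GUE}_p$ the law on $\mathbb W_p$ with density proportional to $\Delta(z)^2e^{-|z|^2/2}$.

**Theorem 1.** *Let $N\ge3$, let Assumption 1 hold, and let $m\to\infty$ with $\kappa\tau\ge m^2$.*

*(a) For $0\le p\le n$, the finite limit $C_p=\lim m^{(p^2+q^2)/2}P_m^p$ exists. Moreover, $P_m=\sum_pP_m^p+O(e^{-c\tau})$.*

*(b) If $C_p>0$, then conditionally on the event defining $P_m^p$, the law of*

$$
\Big(\frac{y-v_-m}{\varsigma_-\sqrt m},\ \frac{x-v_+m}{\varsigma_+\sqrt m}\Big)
$$

*converges in total variation to $\mathrm{GUE}_q\otimes\mathrm{GUE}_p$.*

*(c) Fix $\kappa,\gamma_1,\delta_1$. Among the values of $(\gamma_j,\delta_j)_{j\ge2}$ satisfying Assumption 1, all $C_p$ are positive outside a relatively closed set of Lebesgue measure zero. For $N=3$ this set is empty. Outside it,*

$$
P_m\sim C\,m^{-\lceil n^2/2\rceil/2}.\tag{8}
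$$

**Remark 1.** For the harmonic ladder, $\gamma_j=\sqrt j\,\gamma_1$ and $E_j=jE_1$, the photons are independent. Laplace's method applied to (6) then gives $P_m\sim Cm^{-n/2}$. For $n=2,3,4,5$ these exponents are $1,\frac32,2,\frac52$, while those in (8) are $1,\frac52,4,\frac{13}2$.

In the propositions below, $n$ may be any photon number up to $N-1$.

## III. A dissipation inequality for one round trip

### A. Comparison with free particles

Let $B$ and $F$ have the kernels $\operatorname{per}[\rho(s_i-t_j)]$ and $\det[\rho(s_i-t_j)]$ on $\mathbb W_n$. They apply the multiplier $\prod_jr(\omega_j)$ to the symmetric and the antisymmetric extension of an amplitude, respectively. By Wick's theorem, $B$ is the round-trip map of the harmonic ladder. Amplitudes are extended symmetrically unless $F$ is involved.

Order the $2n$ times in (4). A gap is *busy* if more absorptions than emissions precede it. Let $d(t)=\min_j(t_{j+1}-t_j)$. Let $W$ be multiplication by $e^{-c_0d(t)}$ for a sufficiently small $c_0>0$, with $W=0$ if $n=1$. The norm $\|W\psi\|$ measures the part of $\psi$ in which two photons are close.

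**Proposition 2.** *The kernels $R,B,F$ vanish unless $t_j\le s_j$ for all $j$. On each ordering, they are finite sums of polynomials times decaying exponentials in the lengths of the busy gaps. Where $s_q<t_{q+1}$, the kernel $R_n$ equals $R_q\otimes R_{n-q}$. Moreover,*

$$
|R|+|B|+|F|\le Ce^{-3c_0|s-t|},\qquad
|R-B|+|R-F|\le Ce^{-c_0|s-t|}W(s)W(t).\tag{9}
$$

*With $(\Theta\psi)(t)=\overline{\psi(-t_n,\dots,-t_1)}$, we have $\Theta R\Theta=R^*$ and $\Theta F\Theta=F^*$.*

*Proof.* An emission from $|0,0\rangle$ gives zero. On a busy gap $A$ is Hurwitz, and on any other gap the state is $|0,0\rangle$. This gives the support, form and factorization of $R$. The statements for $B,F$ follow from their definitions. Each interval $(t_j,s_j)$ consists of busy gaps, which gives the first bound.

If the times are interlaced, $t_1<s_1<t_2<s_2<\cdots$, all three kernels equal $\prod_j\rho(s_j-t_j)$. Elsewhere on their support, $t_j<t_{j+1}<s_j<s_{j+1}$ for some $j$. Then $d(s),d(t)\le|s-t|$, which gives the second bound. The last assertion follows by transposition, since $A^\top=A$ and $a^\top=a^\dagger$. ∎

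For two photons the interaction is explicit. Let

$$\alpha_1(t)=\sqrt\kappa\,\langle0,1|e^{tA}|1,0\rangle1_{t>0},\qquad \alpha=\sqrt2\,\alpha_1\otimes\alpha_1 .$$

Then $\alpha$ is the amplitude (3) of the harmonic three-level ladder. The function $\hat\alpha_1$ is a nonzero constant divided by a quadratic polynomial, so $\hat\alpha$ has no real zeros. Let $A_0$ be the harmonic version of $A$. With determinants taken on the two-excitation sector, put

$$\Gamma(\Omega)=\frac{\det(-i\Omega-A_0)}{2\gamma_1^2\det(-i\Omega-A)} .$$

This function has no real zeros or poles.

**Proposition 3.** *Let $n=2$ and $T=R_2-B$. In the variables $\omega_{1,2}=\Omega/2\pm k$,*

$$
\widehat{T\psi}(\Omega,k)=\frac{i\nu(\Omega)\Gamma(\Omega)}{4\pi}\,\hat\alpha(\Omega,k)\int\hat\alpha(\Omega,k')\hat\psi(\Omega,k')\,dk'.\tag{10}
$$

*Also, $\psi_0=\sqrt2\gamma_1\gamma_2\Gamma(\Omega)\alpha$.*

*Proof.* Let $e=|2,0\rangle$. Let $Z$ multiply $e$ by $\sqrt2\gamma_1/\gamma_2$ and fix $|1,1\rangle$ and $|0,2\rangle$. Then

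$$Z(-i\Omega-A)Z=-i\Omega-A_0-i\nu\gamma_2^{-2}ee^* .$$

For $X=(-i\Omega-A)^{-1}$ and $X_0=(-i\Omega-A_0)^{-1}$, the rank-one inversion and determinant formulas give

$$aXa^\dagger-aX_0a^\dagger=i\nu\Gamma\,aX_0ee^*X_0a^\dagger,\qquad aXe=\sqrt2\gamma_1\gamma_2\Gamma\,aX_0e .$$

The kernels $R_2$ and $B$ differ only when $t_1<t_2<s_1<s_2$, and only in the factor $ae^{(s_1-t_2)A}a^\dagger$. The first identity is the Fourier transform of this difference, and gives (10). The second is the Fourier transform of the factor $ae^{s_1A}e$ in (3). ∎

A reduction of this kind for a ladder emitter appears in [8], where the equation $\nu=0$ arises in the condition for a two-photon bound state.

### B. The inequality

For a contraction $S$, write $\mathcal L_S(\psi)=\|\psi\|^2-\|S\psi\|^2$ for its loss. Also put

$$\mathcal E_\sigma(\psi)=\int\min\Big\{1,\sum_j(\omega_j-\lambda_\sigma)^2\Big\}|\hat\psi(\omega)|^2d\omega .$$

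**Proposition 4.** *The operator $R$ is a contraction, and*

$$
\sum_j\|(1-r(\omega_j))\psi\|^2\le C\mathcal L_R(\psi).\tag{11}
$$

*Under Assumption 1,*

$$
\|W\psi\|^2\le C\mathcal L_R(\psi).\tag{12}
$$

*If only $\nu(2\lambda_\sigma)\ne0$ is assumed, then (12) holds with $\mathcal L_R+\mathcal E_\sigma$ on the right.*

*Proof.* For $J\subset\{1,\dots,n\}$, let $R_J$ apply $R_{|J|}$ to the variables in $J$ of a symmetric function, with $R_\emptyset=I$. Define

$$U_J=(-1)^{|J|}\sum_{J'\subset J}(-2)^{|J'|}R_{J'} .$$

We use the theorem of Hudson and Parthasarathy [21]: for bounded coefficients with $A+A^\dagger+\sum_iM_i^\dagger M_i=0$, the equation

$$dV=\Big[\sum_i(M_i\,d\mathbf b_i^\dagger-M_i^\dagger d\mathbf b_i)+A\,dt\Big]V,$$

driven by independent quantum Wiener processes $\mathbf b_i$ and started at the identity, has a unitary solution. Take one channel with $M=\sqrt{2\kappa}\,a$, on the atom–cavity states with at most $n$ excitations. Expand $\langle0,0|V|0,0\rangle$ in normal order, and let the time interval increase to $\mathbb R$. The term with $k$ absorptions and $k$ emissions has kernel $(-2)^kR_k$. On $|J|$ photons the sum is $(-1)^{|J|}U_J$. Hence $\|U_J\psi\|\le\|\psi\|$.

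Möbius inversion gives

$$R_J=2^{-|J|}\sum_{J'\subset J}U_{J'}.\tag{13}$$

This is the usual splitting of two channels into a coupled and an uncoupled combination [22]. In particular, $R\psi$ is the mean of the vectors $U_J\psi$. The variance identity yields

$$2^{-n}\sum_J\|U_J\psi-R\psi\|^2=2^{-n}\sum_J\|U_J\psi\|^2-\|R\psi\|^2\le\mathcal L_R(\psi).$$

Since $U_\emptyset=I$, every $U_J\psi$ is within $C\mathcal L_R(\psi)^{1/2}$ of $\psi$. By (13), so is every $R_J\psi$. The case $|J|=1$ is (11). Together with the case $|J|=2$, it gives $\|T_{ij}\psi\|^2\le C\mathcal L_R(\psi)$, where $T_{ij}$ is $T$ acting on the variables $i,j$.

Now $W\le\sum_{i<j}e^{-c_0|t_i-t_j|}$. We may therefore treat one pair, with the other variables fixed. Let $\Sigma=\{\lambda_\pm\}^2$ under Assumption 1, and $\Sigma=\{(\lambda_\sigma,\lambda_\sigma)\}$ in the last case of the proposition. Put $\zeta=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$. Fix the total frequency $\Omega$ of the pair, and let $f(k)=\hat\psi(\Omega,k)$, an even function. It suffices to prove, uniformly in $\Omega$,

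$$
\int e^{-2c_0|z|}\Big|\int f(k)\cos(kz)\,dk\Big|^2dz\le C\big(\|\zeta f\|^2+\|Tf\|^2\big).\tag{14}
$$

If $\Omega$ is bounded away from the total frequencies of $\Sigma$, this follows from Plancherel's theorem. Otherwise $\Omega$ is close to one of them, with relative frequencies $\pm k_0$, and $|\nu\Gamma|\ge c$. The part of $f$ with $\big||k|-k_0\big|>1$ has norm at most $C\|\zeta f\|$, so we may discard it. For every even Lipschitz function $g$, Cauchy–Schwarz then gives

$$\Big|\int gf-g(k_0)\int f\Big|\le C\operatorname{Lip}(g)\|\zeta f\| .$$

Taking $g=\hat\alpha(\Omega,\cdot)$ and using (10), we get $|\int f|\le C(\|\zeta f\|+\|Tf\|)$. Taking $g=\cos(kz)$ bounds the inner integral in (14) by $C(1+|z|)(\|\zeta f\|+\|Tf\|)$. This proves (14). ∎

The loss can absorb first-order perturbations. If $S$ is a contraction, then

$$
\|(S'-S)\psi\|\le\varepsilon\mathcal L_S(\psi)^{1/2}+\varepsilon^2\|\psi\|\ \text{ for all }\psi
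\quad\Longrightarrow\quad\|S'\|\le1+2\varepsilon^2,\tag{15}
$$

because $\sqrt{1-z^2}+\varepsilon z\le\sqrt{1+\varepsilon^2}$ for $0\le z\le1$.

## IV. Coherent feedback with photons of one colour

In this section we fix a colour, omit its index, and assume only that $\nu(2\lambda)\neq0$. Choose a smooth function $0\le\chi\le1$ that equals one near zero and is supported in $|z|<|\lambda_+-\lambda_-|/2$. Set

$$\mathcal R=\chi(\Omega-n\lambda)\,e^{-iv(\Omega-n\lambda)}R,$$

and define $\mathcal B,\mathcal F$ from $B,F$ in the same way. The first factor selects the colour, and the second removes the drift. With $\xi_j=\omega_j-\lambda$, the common multiplier $M$ of $\mathcal B$ and $\mathcal F$ satisfies

$$
|M(\xi)|\le e^{-c\min\{1,|\xi|^2\}},\qquad M(\xi)=e^{-D|\xi|^2+O(|\xi|^3)}\quad(\xi\to0).\tag{16}
$$

The loss $\mathcal L_{\mathcal R}(\psi)$ dominates both $\mathcal L_R(\psi)$ and $\|\psi\|^2-\|\chi(\Omega-n\lambda)\psi\|^2$. Proposition 4 therefore gives

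$$
\mathcal E(\psi)+\|W\psi\|^2\le C\mathcal L_{\mathcal R}(\psi).\tag{17}
$$

For a weight exponent $K\ge0$, on which constants may depend, write

$$\|\psi\|_m=\|(1+|t|^2/m)^{K/2}\psi\| .$$

### A. Fermionization

**Proposition 5.** *We have $\|\mathcal R^m-\mathcal F^m\|\le Cm^{-1/6}$. For every $K$ and $0\le k\le m$,*

$$
\|\mathcal R^k\psi\|_m+\|\mathcal F^k\psi\|_m\le C\|\psi\|_m,\qquad
\|(\mathcal R^m-\mathcal F^m)\psi\|_m\le Cm^{-1/12}\|\psi\|_m.\tag{18}
$$

*Proof.* We first show that $\|W\mathcal F^k\|\le Ck^{-3/4}$ for $k\ge1$. Let $\|f\|=1$. The part of $\mathcal F^kf$ with $|\xi|>1$ is exponentially small. The remaining part $g$ is antisymmetric, so it vanishes where $z=t_i-t_j$ is zero. By (16), $\|\partial_z^jg\|\le Ck^{-j/2}$ for $j=1,2$. Hence

$$\|g(z,\cdot)\|\le C|z|\,\|\partial_zg\|^{1/2}\|\partial_z^2g\|^{1/2}\le C|z|k^{-3/4}.$$

Integrating the square against $e^{-2c_0|z|}$ proves the claim.

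By this claim, (17) and the symmetry $\Theta$, we have $\sum_{k\ge0}\|WS^kf\|^2\le C\|f\|^2$ for $S=\mathcal R,\mathcal R^*,\mathcal F,\mathcal F^*$. Since $W$ commutes with $\Omega$, (9) gives

$$|\langle g,(\mathcal R-\mathcal F)f\rangle|\le C\|Wg\|\|Wf\| .$$

Apply Cauchy–Schwarz to the two telescoping sums

$$\mathcal R^l-\mathcal F^l=\sum_{k<l}\mathcal R^{l-1-k}(\mathcal R-\mathcal F)\mathcal F^k=\sum_{k<l}\mathcal F^{l-1-k}(\mathcal R-\mathcal F)\mathcal R^k .$$

For all $l\ge0$ and $h\ge1$, we obtain

$$
\|(\mathcal R^l-\mathcal F^l)\mathcal F^h\|+\|\mathcal F^h(\mathcal R^l-\mathcal F^l)\|\le Ch^{-1/4},\tag{19}
$$

$$
\|(\mathcal R^h-\mathcal F^h)f\|^2\le C\big(\|f\|^2-\|\mathcal R^hf\|^2\big).\tag{20}
$$

Let $\|f\|=1$ and $h=\lfloor m^{2/3}\rfloor$. The first $m$ steps contain $\lfloor m/h\rfloor$ disjoint blocks of length $h$. In one of them, starting at step $j$, the squared norm of the orbit of $f$ drops by at most $Cm^{-1/3}$. Write $m=i+h+j$. By (20), followed by the two parts of (19), consecutive vectors in the list

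$$\mathcal R^i\mathcal R^h\mathcal R^jf,\quad \mathcal R^i\mathcal F^h\mathcal R^jf,\quad \mathcal F^i\mathcal F^h\mathcal R^jf,\quad \mathcal F^mf$$

differ by at most $Cm^{-1/6}$. This proves the first assertion.

For $w=(1+|t|^2/m)^{K/2}$, Taylor's formula gives

$$w(s)/w(t)=1+\nabla\log w(s)\cdot(s-t)+O\big(m^{-1}(1+|s-t|)^{K+2}\big).$$

The convolution kernel of $\mathcal B$ has all moments. Also, $|\nabla\log w|\le Cm^{-1/2}$ and $|\nabla M|\le C\min\{1,|\xi|\}$. Thus

$$\|(w\mathcal Bw^{-1}-\mathcal B)\psi\|\le Cm^{-1/2}\mathcal E(\psi)^{1/2}+Cm^{-1}\|\psi\| .$$

By (9) and Schur's test, the same expression with $\mathcal R-\mathcal B$ in place of $\mathcal B$ is at most $Cm^{-1/2}\|W\psi\|$. Now (17) and (15) give $\|w\mathcal Rw^{-1}\|\le1+C/m$. The argument for $\mathcal B$, applied to antisymmetric extensions with (16), gives the same bound for $\mathcal F$. This proves the first part of (18). The second follows from the three-lines theorem, applied between the weight exponents $0$ and $2K$. ∎

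### B. The limiting pulse

Put $\beta=n^2/4$, take any $K>2\beta+1$, and define

$$
\mu(\psi)=\int_{\mathbb W_n}\Delta(t)e^{i\lambda\sum t_j}\psi(t)\,dt,\qquad
\Phi_m(t)=g_n\,m^{-n^2/2}\Delta(t)\,e^{-i\lambda\sum t_j-|t|^2/(4Dm)}.\tag{21}
$$

The constant $g_n$ is chosen so that $\mu(\Phi_m)=1$. By scaling, $\|\Phi_m\|$ and $\|\Phi_m\|_m$ are constant multiples of $m^{-\beta}$, and $|\mu(\psi)|\le Cm^\beta\|\psi\|_m$.

**Proposition 6.** *For $\psi\in\mathcal S_n$, the limit $\ell(\psi)=\lim_m\mu(\mathcal R^m\psi)$ exists. For some $\varepsilon_0>0$ and all $m\ge1$,*

$$
\|\mathcal R^m\psi-\ell(\psi)\Phi_m\|_m\le Cm^{-\beta-\varepsilon_0}\|\psi\|_1,\tag{22}
$$

$$
|\ell(\psi)-\mu(\psi)|\le Cm^{\beta-1/12}\|\psi\|_m.\tag{23}
$$

*Proof.* We first prove that, for $1\le l\le m$,

$$
\|\mathcal F^m\psi-\mu(\psi)\Phi_m\|_m\le C(l/m)^{\beta+1/4}\|\psi\|_l.\tag{24}
$$

Every antisymmetric polynomial is divisible by $\Delta$. Taylor's formula for the antisymmetric extension therefore gives

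$$\hat\psi=c_n\mu(\psi)\Delta(\xi)+O\big(|\xi|^{n(n-1)/2+1}\,l^{\beta+1/2}\|\psi\|_l\big),\qquad c_n\ne0 .$$

In particular, $\mu(\mathcal F\psi)=\mu(\psi)$. Also, $\hat\Phi_m=c_n\Delta(\xi)e^{-mD|\xi|^2}$. By (16) and Plancherel's theorem, the unweighted norm of the difference in (24) is at most $C(l/m)^{\beta+1/2}\|\psi\|_l$.

This proves (24) on the region $|t|\le(m/l)^{1/(4K)}\sqrt m$, where the weight is at most $C(m/l)^{1/4}$. Outside this region, the contribution of $\mu(\psi)\Phi_m$ is $O((l/m)^k)\|\psi\|_l$ for every $k$. The same holds for $\mathcal F^m(\psi1_{|t|\le\sqrt m})$, by (18) with larger weight exponents. Finally, (18) gives

$$\|\mathcal F^m(\psi1_{|t|>\sqrt m})\|_m\le C(l/m)^{K/2}\|\psi\|_l .$$

Thus (24) holds.

Fix $l_0\ge1$. For $m\ge l_0$, put $f_m=\mathcal R^{m-l_0}\psi$, $\mu_m=\mu(f_m)$ and

$$z_m=|\mu_m|+m^\beta\|f_m-\mu_m\Phi_m\|_m .$$

Then $z_m$ is comparable to $m^\beta\|f_m\|_m$. Let $l_0\le l\le m/2$. Apply (18) and (24) to $f_m=\mathcal R^{m-l}f_l$, and use $m^\beta\|\Phi_m-\Phi_{m-l}\|_m\le Cl/m$. This gives

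$$
\begin{aligned}
|\mu_m-\mu_l|&\le Cm^{-1/12}(m/l)^\beta z_l,\\
m^\beta\|f_m-\mu_l\Phi_m\|_m&\le C\big[(l/m)^{1/4}+m^{-1/12}(m/l)^\beta\big]z_l .
\end{aligned}\tag{25}
$$

Define $\varepsilon$ by $\varepsilon(\beta+\frac14)=\frac1{12}$, and take $l=\lceil m^{1-\varepsilon}\rceil$. If $l\in[l_0,m/2]$, then

$$z_m\le(1+Cm^{-\varepsilon/4})z_l .$$

In the remaining cases, $z_m\le Cz_{l_0}$. This follows from (18) if $m$ is bounded or $m<2l_0$, and otherwise from (25) with $l_0$ in place of $l$. Each step of the recursion at least halves $m$, so the product of its factors is bounded. Hence $z_m\le Cz_{l_0}$, with $C$ independent of $l_0$.

The first line of (25), used with $m/4\le l\le m/2$, now shows that $\mu_m$ converges and that $|\mu_m-\ell(\psi)|\le Cm^{-1/12}z_{l_0}$. At $m=l_0$ this is (23). The second line, with $l_0=1$ and $l=\lceil m^{1-\varepsilon}\rceil$, gives (22). ∎

**Remark 2.** This section also covers the resonant ladder of [1] when $\gamma_2^2\ne2\gamma_1^2$. Let $\Pi$ project onto $|\Omega-n\lambda|\le|\lambda_+-\lambda_-|/2$. By (11), $R$ is a strict contraction on the part of this range where $\chi\ne1$. Hence $m^{n^2/2}\|\Pi R^m\psi\|^2$ converges to a positive constant times $|\ell(\psi)|^2$. When $\ell(\psi)\neq0$, the rescaled times in the normalized state converge to $\mathrm{GUE}_n$. The functional $\ell$ is not zero, as (23) with $\psi=\Phi_m$ shows.

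## V. Coherent feedback with photons of two colours

From now on Assumption 1 holds. The two colours drift at different rates, so we expect them to separate. Collisions change individual frequencies, but they conserve photon number and total frequency. We therefore count colours with the affine functions $\pi_\pm$ determined by $\pi_\sigma(\lambda_{\sigma'})=\delta_{\sigma\sigma'}$.

**Proposition 7.** *Let $g_\pm$ be smooth, bounded together with all their derivatives, and zero near the origin. Put*

$$
Y_l=\sum_{j=1}^n\sum_{\sigma=\pm}g_\sigma\Big(\frac{t_j-v_\sigma l}{m}\Big)\pi_\sigma(\omega_j).\tag{26}
$$

*For every $k\ge1$, $m\ge k$ and $\psi\in\mathcal S_n$, we have $\|Y_m^kR^m\psi\|\le C_km^{-k/2}\|\psi\|_1$, with a weight exponent depending on $k$.*

The proof is given in Appendix B.

Choose $\theta_\pm\in C_c^\infty(\mathbb R)$ equal to one near $v_\pm$, with supports strictly on opposite sides of $(v_++v_-)/2$. For $p+q=n$ and $(y,x)\in\mathbb W_q\times\mathbb W_p$, define

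$$
\phi_m^p=\prod_i\theta_-(y_i/m)\prod_j\theta_+(x_j/m)\,R^m\psi,\qquad
\tilde\phi_m^p=e^{-im[v_-(\Omega_y-q\lambda_-)+v_+(\Omega_x-p\lambda_+)]}\phi_m^p .
$$

Here $\Omega_y,\Omega_x$ are the total frequencies of the two groups. Up to a phase, $\tilde\phi_m^p$ is $\phi_m^p$ with both groups recentred at the origin. Attach the colour and photon number as indices to the objects of Section IV, and put

$$\mu_{pq}=\mu_q^-\otimes\mu_p^+,\quad \ell_{pq}=\ell_q^-\otimes\ell_p^+,\quad \beta_{pq}=\frac{p^2+q^2}4,\quad \Omega_{pq}=p\lambda_++q\lambda_- .$$

Functions on $\mathbb W_n$ are extended by zero to $\mathbb W_q\times\mathbb W_p$, and an empty group contributes the factor 1. The estimates of Section IV are bounds between Hilbert spaces and hold for all large $K$, so they pass to tensor products.

We call a family of amplitudes *negligible* if each of its polynomially weighted norms decays faster than every power of $m$.

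**Proposition 8.** *Let $\psi\in\mathcal S_n$.*

*(a) The difference $R^m\psi-\sum_p\phi_m^p$ is negligible. A smooth cutoff in $(\Omega_y,\Omega_x)$ that equals one near $(q\lambda_-,p\lambda_+)$ changes $\phi_m^p$ negligibly.*

*(b) The limit $c_{pq}(\psi)=\lim_m\mu_{pq}(R^m\psi)$ exists, and $\sup_m|\mu_{pq}(R^m\psi)|\le C\|\psi\|_1$ for large $K$. For every $K$,*

$$
m^{\beta_{pq}}\big\|\tilde\phi_m^p-c_{pq}(\psi)\,\Phi_{q,m}^-\otimes\Phi_{p,m}^+\big\|_m\to0.\tag{27}
$$

*Proof.* (a) By (9), conjugation with $(1+|t|^2/m^2)^{K/2}$ changes $R$ by $O(1/m)$ in norm. Hence

$$\|(1+|t|)^KR^m\psi\|\le Cm^K\|\psi\|_1.\tag{28}$$

By Cauchy–Schwarz, it is therefore enough to check negligibility in $L^2$.

Let $g\ge0$ be a smooth cutoff vanishing near $v_+$ and $v_-$, and take $g_\sigma(z)=g(z+v_\sigma)$. Since $\pi_++\pi_-=1$, we get $Y_m=\sum_jg(t_j/m)$. Proposition 7 shows that, up to a negligible part, every $t_j/m$ lies in any prescribed neighbourhood of $\{v_+,v_-\}$. This proves the first assertion.

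Next take $g_+=0$. Let $g_-(z-v_-)$ equal one near $\operatorname{supp}\theta_+$ and zero near $\operatorname{supp}\theta_-$. Near the support of the cutoff defining $\phi_m^p$,

$$Y_m=\frac{\Omega_x-p\lambda_+}{\lambda_--\lambda_+}.$$

Proposition 7 and Leibniz's rule give $\|(\Omega_x-p\lambda_+)^k\phi_m^p\|=O(m^{-k/2})$ for all $k$. The same argument applies to $\Omega_y$, and the second assertion follows.

(b) The kernel $R_n$ decays exponentially, and it equals $R_q\otimes R_p$ where $\phi_m^p$ and $\phi_{m+1}^p$ are concentrated. By (a),

$$\tilde\phi_{m+1}^p=(\mathcal R_q^-\otimes\mathcal R_p^+)\tilde\phi_m^p+e_{m+1},$$

with $e_m$ negligible. Setting $e_1=\tilde\phi_1^p$, we obtain

$$\tilde\phi_m^p=\sum_{l=1}^m(\mathcal R_q^-\otimes\mathcal R_p^+)^{m-l}e_l .$$

The terms with $l>\sqrt m$ are negligible by (18). Applying (22) to the others proves (27), with the constant $\sum_l\ell_{pq}(e_l)$.

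The polynomial $\Delta$ is translation invariant. Hence $\mu_{pq}(\phi_m^p)=\mu_{pq}(\tilde\phi_m^p)$, which converges to this constant. For the same reason, $\mu_{pq}\circ f(\Omega)=f(\Omega_{pq})\mu_{pq}$ for $f\in C_c^\infty$. The numbers $\Omega_{pq}$ are distinct, so (a) shows that $\mu_{pq}(\phi_m^{p'})\to0$ for $p'\ne p$. This identifies the constant with $c_{pq}(\psi)$. Each estimate used is linear in a weighted norm of $\psi$, which gives the uniform bound. ∎

*Proof of Theorem 1(a),(b).* Apply Propositions 1 and 8 to $\psi_0$. They give $P_m^p=\|\phi_m^p\|^2+O(m^{-k})$ for every $k$. By (27),

$$C_p=|c_{pq}(\psi_0)|^2\,\|\Phi_{q,1}^-\|^2\,\|\Phi_{p,1}^+\|^2.\tag{29}$$

If $C_p>0$, convergence of the rescaled amplitudes in $L^2$ gives convergence of their squared moduli in $L^1$. By (21), $|\Phi_m^\sigma(t)|^2$ is proportional to $\Delta(t)^2e^{-|t|^2/(2\varsigma_\sigma^2m)}$, which is the asserted law. ∎

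## VI. Positivity of the leading constants

It remains to show that the pulse emitted by the atom has a nonzero coefficient. The definition of $c_{pq}$ gives

$$
c_{pq}(R\psi)=c_{pq}(\psi),\qquad c_{pq}(\psi(\cdot-u))=e^{i\Omega_{pq}u}c_{pq}(\psi).\tag{30}
$$

For one photon of colour $\sigma$, the coefficient is $\hat\psi(\lambda_\sigma)$.

### A. Well-separated pulses

**Proposition 9.** *Let $\varphi_j\in\mathcal S_{p_j+q_j}$, $1\le j\le k$, satisfy $c_{p_jq_j}(\varphi_j)\ne0$. Suppose that the total frequency of $\varphi_j$ is supported within $|\lambda_+-\lambda_-|/2$ of $\Omega_{p_jq_j}$, and that $p_iq_j=0$ for $i<j$. Put $p=\sum p_j$ and $q=\sum q_j$. Let $\Xi^\Lambda$ be the restriction of $\bigotimes_j\varphi_j(\cdot-j\Lambda)$ to $\mathbb W_{p+q}$. Then $|c_{pq}(\Xi^\Lambda)|\ge c$ for all large integers $\Lambda$.*

*Proof.* In this proof, negligibility refers to powers of $\Lambda$. Put $n=p+q$ and $l=\lfloor\Lambda^{2-1/(2n^2)}\rfloor$. Let $\Xi_m$ be defined like $\Xi^\Lambda$, with $R^m\varphi_j$ in place of $\varphi_j$.

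For $m\le l$, apart from a negligible part, the first $q_j$ times of $R^m\varphi_j$ lie within $\Lambda/4$ of $v_-m$, and the others within $\Lambda/4$ of $v_+m$. For $m\le\sqrt\Lambda$ this follows from (28). For larger $m$ it follows from Proposition 8, since the frequency support excludes all other group sizes. The condition $p_iq_j=0$ then keeps consecutive pulses at least $\Lambda/2$ apart. Thus $\Xi_{m+1}-R\Xi_m$ is negligible, uniformly for $m<l$. By (30), $c_{pq}(\Xi^\Lambda)=c_{pq}(\Xi_l)+o(1)$.

By Proposition 8(a), a negligible change confines the two group frequencies of $\Xi_l$ to the set where the cutoffs $\chi$ equal one. Let $\tilde\Xi$ be the result, recentred in the same way as $\tilde\phi_l^p$. By (18), $(\mathcal R_q^-\otimes\mathcal R_p^+)^i\tilde\Xi$ is bounded in $\|\cdot\|_{\Lambda^2+i}$ for every $K$. After $i$ further steps under $R_q\otimes R_p$, the groups therefore have width $O((l+i)^{2/3})$ and distance $(v_+-v_-)(l+i)$.

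This product evolution consequently solves the recursion for $R_n$ up to errors smaller than every power of $l+i$. Apply $\mu_{pq}$, sum the errors using the uniform bound of Proposition 8(b), and let $i\to\infty$. We get

$$c_{pq}(\Xi^\Lambda)=\ell_{pq}(\tilde\Xi)+o(1).$$

Let $\beta'=\sum_j\beta_{p_jq_j}$. The number $h=2(\beta_{pq}-\beta')\ge0$ counts the pairs of photons that have the same colour and belong to different pulses. By (27), $\|\tilde\Xi\|_{\Lambda^2}\le Cl^{-\beta'}$. Hence (23) gives

$$|\ell_{pq}(\tilde\Xi)-\mu_{pq}(\tilde\Xi)|\le C\Lambda^{2\beta_{pq}-1/6}l^{-\beta'}\le C\Lambda^{h-1/24}.$$

In $\mu_{pq}(\tilde\Xi)$, a Vandermonde factor joining pulses $i<j$ equals $(j-i)\Lambda$ plus a difference of recentred times. By (27), each such difference contributes $O(\sqrt l)=o(\Lambda)$ under the integral. The factors inside pulse $j$ integrate to $c_{p_jq_j}(\varphi_j)+o(1)$, up to a phase. Thus

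$$|\mu_{pq}(\tilde\Xi)|=\Lambda^h\Big(\prod_{i<j}(j-i)^{p_ip_j+q_iq_j}\prod_j|c_{p_jq_j}(\varphi_j)|+o(1)\Big),$$

which proves the proposition. ∎

Taking single-photon pulses shows that no $c_{pq}$ is the zero functional.

### B. Example: the three-level atom

**Proposition 10.** *For $p+q=2$, we have $c_{pq}(\alpha)\ne0$. Consequently, under Assumption 1 with $N=3$, the constants $C_0,C_1,C_2$ are positive.*

*Proof.* Symmetric Schwartz functions are dense in $\mathcal S_2$. By the translation rule in (30), on these functions

$$c_{pq}(\psi)=\langle u,\hat\psi(\Omega_{pq},\cdot)\rangle$$

for an even tempered distribution $u$ in the relative frequency $k$.

Suppose that $c_{pq}(\alpha)=0$. By (10), after a smooth cutoff in $\Omega$, the amplitude $T\psi$ is a superposition of translates of $\alpha$. Hence $c_{pq}(T\psi)=0$, and (30) gives $c_{pq}(B\psi)=c_{pq}(\psi)$. Therefore

$$\big[1-r(\Omega_{pq}/2+k)\,r(\Omega_{pq}/2-k)\big]u=0 .$$

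If $p=q=1$, the bracket vanishes only at $k=\pm(\lambda_+-\lambda_-)/2$, and these zeros are simple because $v_+\ne v_-$. Otherwise its only zero is $k=0$, which is double by (6). Since $u$ is even, in both cases $c_{pq}$ is a multiple of the evaluation of $\hat\psi$ at one point. As $\hat\alpha$ has no zeros, the multiple is zero. This contradicts Proposition 9.

Finally, Proposition 3 gives $c_{pq}(\psi_0)=\sqrt2\gamma_1\gamma_2\Gamma(\Omega_{pq})c_{pq}(\alpha)\ne0$. ∎

Two photons of different colours thus survive with probability of order $m^{-1}$. For two photons of the same colour, the order is $m^{-2}$.

### C. The $N$-level atom

*Proof of Theorem 1(c).* Fix $\kappa,\gamma_1,\delta_1$, and regard $z=(\gamma_j,E_j)_{j\ge2}$ as complex variables in $A$. Each $\gamma_j$ divides $\psi_0$, so $\psi_*=\psi_0/(\gamma_2\cdots\gamma_n)$ is holomorphic wherever $A$ is Hurwitz on the nonzero sectors. We show that $c_{pq}(\psi_*)$ is holomorphic on a connected domain and is not identically zero.

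*Holomorphy.* Let $\mathcal Z$ be the convex set on which $\gamma_j\in\mathbb R$ and $\operatorname{Im}E_j<0$ for all $j\ge2$. On $\mathcal Z$ the upper levels are damped, so $A$ is Hurwitz even if some $\gamma_j$ vanish. Also, $\nu$ has no real zero. Proposition 3 extends to $\gamma_2=0$ by continuity. The operators $U_J$ remain contractions, as one sees by adding a channel for the damping in the Hudson–Parthasarathy equation. Thus (11) and (12) hold on $\mathcal Z$, as well as at real points satisfying Assumption 1.

These inequalities persist in a complex ball around each such point. Indeed, a small change of $z$ changes $R$ only at non-interlaced times. The new kernel $R'$ therefore satisfies $|R'-R|\le\eta e^{-c_0|s-t|}W(s)W(t)$, with $\eta$ small. By (9), $\|WR\psi\|\le C\|W\psi\|$, so

$$\|\psi\|^2-\|R'\psi\|^2\ge\mathcal L_R(\psi)-C\eta\|W\psi\|^2\ge\tfrac12\mathcal L_R(\psi).$$

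Propositions 5–8 use only the fixed function $r$, Proposition 2, and (11)–(12). Their constants are therefore locally uniform in $z$. The holomorphic functions $\mu_{pq}(R^m\psi_*)$ are locally bounded and converge pointwise, so their limit $c_{pq}(\psi_*)$ is holomorphic on the union of the balls. This union is connected, because it contains $\mathcal Z$ and every ball meets $\mathcal Z$.

*A nonzero value.* Consider the points of $\mathcal Z$ with $\gamma_2=\dots=\gamma_n=0$. There $R$ and $c_{pq}$ do not depend on $E_2,\dots,E_n$. In the coefficient of $\gamma_2\cdots\gamma_n$ in the Dyson expansion of (3), each upper transition occurs exactly once. With $u_0=0$,

$$
\psi_*=i^{n-1}\int_{0<u_1<\dots<u_{n-1}}\prod_{j=1}^{n-1}e^{-iE_{n+1-j}(u_j-u_{j-1})}\,\psi_u\,du .\tag{31}
$$

Here $\psi_u$ is the emitted amplitude when these transitions occur at the times $u_j$. It is independent of $E_2,\dots,E_n$ and is continuous in $u$ with values in $\mathcal S_n$. It is bounded by $Ce^{-c\sum_j|t_j-u_j|}$, where $u_n=u_{n-1}$.

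If $c_{pq}(\psi_*)$ vanished identically, uniqueness of the Laplace transform in (31) would give $c_{pq}(\psi_u)=0$ for all $u$.

Up to an error exponentially small in the least gap between $u_1,\dots,u_{n-1}$, the amplitude $\psi_u$ is a product of $n-1$ pulses starting at these times. The first $n-2$ are single photons $\sqrt\kappa e^{-\kappa t}1_{t>0}$, whose transforms do not vanish at $\lambda_\pm$. The last is the two-photon pulse $\varphi$ emitted from $|1,1\rangle$. For $n=2$, Proposition 3 and (31) give

$$\sqrt2\gamma_1\Gamma(\Omega)\alpha=i\int_0^\infty e^{-iE_2u}\varphi(\cdot-u)\,du .$$

The proofs of Proposition 9 and of the first assertion of Proposition 10 apply on $\mathcal Z$. Hence all three coefficients of $\varphi$ are nonzero.

Assign the colour $-$ to the first $q$ photons and $+$ to the others. For pulse $j$, choose $f_j\in C_c^\infty$ with small support, equal to one at its assigned total frequency. Write $f_j(\Omega)=\int\check f_j(u)e^{i\Omega u}du$. Integrate $\psi_u$ against $\prod_j\check f_j(u_j-j\Lambda)$ over $|u_j-j\Lambda|<\Lambda/3$. Up to an error negligible in $\Lambda$, the result is an amplitude $\Xi^\Lambda$ satisfying the hypotheses of Proposition 9. We would then have $c_{pq}(\Xi^\Lambda)\to0$, a contradiction.

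The real zeros of a nonzero holomorphic function on a connected domain form a relatively closed null set. Together with (29) and Proposition 10, this proves the positivity statements. Finally, (8) follows from $\min_{p+q=n}(p^2+q^2)=\lceil n^2/2\rceil$. ∎

## VII. Conclusion

We have followed the photons of a ladder-type atom through many round trips of a long coherent feedback loop. For a generic detuned ladder, the survivors form two groups of free fermions. The survival exponent depends only on the photon number, and the times within each group follow the GUE. The mechanism is that the loss in one round trip controls both the detuning of the photons from the dressed frequencies and their proximity to one another.

Three cases are not settled here. When $\delta_1=0$, the colours drift together, and we have treated only the single-colour components (Remark 2). For $N\ge4$, we do not know whether the exceptional null set is empty. Finally, Theorem 1 requires a delay that grows with $m$. It does not describe infinite time at a fixed delay, when successive pulses overlap.

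## Appendix A. Derivation of the round-trip map

We prove Proposition 1. As usual, the white-noise Hamiltonian (1)–(2) is defined by Wick ordering its Dyson series. Equal-time contractions produce the term $-\kappa a^\dagger a$ in $A$. Every other contraction pairs an emission with an absorption a time $\tau$ later.

At time $t_*=(m+\frac12)\tau$, the no-escape component with loop photons emitted at $s_1,\dots,s_j\in(t_*-\tau,t_*)$ is therefore

$$
\sum_{k\ge0}\int_{0<u_1<\dots<u_k<t_*-\tau}\mathcal T\Big[\prod_{l=1}^ji\sqrt\kappa\,a(s_l)\prod_{l=1}^k\kappa e^{i\Delta_0\tau}a^\dagger(u_l+\tau)a(u_l)\Big]|n,0\rangle\,du,\tag{32}
$$

where the evolution by $A$ runs over $[0,t_*]$. The loop holds at most $n$ photons, so a nonzero term has at most $n(m+1)$ emissions.

For a given history, let $\mathsf t$ be the time integral of the number of excitations in the atom and cavity. The integrand is bounded by $C^me^{-c\mathsf t}$. Histories with $\mathsf t\ge\tau/4$ thus contribute at most $(C(1+t_*))^{n(m+1)}e^{-c\tau/4}$ in norm. For $\kappa\tau\ge m^2$, this is at most $Ce^{-c'\tau}$.

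Suppose that $\mathsf t<\tau/4$. From the last absorption to the last emission of a round, the atom and cavity are not empty. By induction on $j$, round $j$ therefore consists of exactly $n$ emissions, whose offsets from $j\tau$ are nonnegative and at most the part of $\mathsf t$ accumulated so far. Different rounds do not overlap. The integrand is then that of $R^m\psi_0$, multiplied by $i^ne^{imn\Delta_0\tau}$.

In the iterated integral for $(R^m\psi_0)(t)$, the quantity $\mathsf t$ telescopes to $\sum_jt_j$. These histories therefore give exactly the restriction of $R^m\psi_0$ to $\sum_jt_j<\tau/4$. All intermediate offsets lie in $[0,\sum_jt_j]$, so

$$|(R^m\psi_0)(t)|\le C^m\Big(1+\sum_jt_j\Big)^{nm}e^{-c\sum_jt_j},$$

and the amplitude vanishes unless all $t_j\ge0$. The omitted part also has norm at most $Ce^{-c'\tau}$. ∎

## Appendix B. Proof of Proposition 7

Derivatives act on symmetric extensions in the sense of distributions. Commutator identities extend from smooth functions by mollification.

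*Two classes of operators.* Let $\mathcal Y$ consist of the operators

$$\sum_j\big[f(t_j/m)\omega_j+g(t_j/m)\big],$$

where $f,g$ and all their derivatives are bounded uniformly in $m$. Let $\mathcal Q$ consist of the kernels of the form described in Proposition 2, where each term may also carry a factor $h(s/m,t/m)$ with the same uniform bounds. Then $R,B\in\mathcal Q$, and

$$
m[\mathcal Y,\mathcal Y]\subset\mathcal Y,\qquad m[\mathcal Y,\mathcal Q]\subset\mathcal Q,\qquad \|YQ\|\le C\quad(Y\in\mathcal Y,\ Q\in\mathcal Q).\tag{33}
$$

The first inclusion is a direct computation. For the second, the kernel of $[Y,Q]$ is

$$i\sum_j\big[f(s_j/m)\partial_{s_j}+f(t_j/m)\partial_{t_j}\big]Q+\sum_j\big[g(s_j/m)-g(t_j/m)+im^{-1}f'(t_j/m)\big]Q .$$

The vector field is tangent to every hyperplane on which two times coincide, so it creates no surface terms. Applied to a busy gap $u'-u$, it gives $f(u'/m)-f(u/m)$. This equals $m^{-1}(u'-u)$ times an admissible factor $h$. The differences of $g$ have the same form, since $s_j-t_j$ is a sum of busy gaps.

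In $YQ$, only the variables $s$ are differentiated. This creates surface terms on the hyperplanes $s_i=t_j$, with densities that decay exponentially in $|s-t|$. Schur's test gives the third assertion of (33).

It follows that a product of $i\le k$ factors from $\mathcal Y$, followed by $k$ factors from $\mathcal Q$, is uniformly bounded. To see this, commute all but the first factor from $\mathcal Y$ through the first kernel, and use induction on $k$.

*Commutators along the evolution.* Put $Z_l=mY_l$ and $\operatorname{ad}X=Z_{l+k}X-XZ_l$. We have $Z_{l+k}-Z_l\in\mathcal Y$, uniformly in $l$. Since $\operatorname{ad}X=(Z_{l+k}-Z_l)X+[Z_l,X]$, (33) shows that

$$\|\operatorname{ad}^i(R^k)\|\le C,\qquad 0\le i\le k.\tag{34}$$

The first commutator satisfies a sharper estimate:

$$
\|(Z_{l+1}R-RZ_l)\psi\|\le C\mathcal L_R(\psi)^{1/2}+Cm^{-1}\|\psi\|.\tag{35}
$$

To prove it, split $R=B+(R-B)$. The contribution of $R-B$ has an exponentially decaying kernel, including its surface terms, supported where $d(t)\le|s-t|$. It is bounded by $C\|W\psi\|$, and (12) applies.

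The contribution of $B$ is a sum of one-photon terms. Fix $\sigma$, and put $\mathsf g(t)=mg_\sigma((t-v_\sigma l)/m)$. The corresponding term is the operator with kernel

$$\rho(s-t)\big[\mathsf g(s-v_\sigma)-\mathsf g(t)\big]=\rho(s-t)\big[\mathsf g'(s)(s-t-v_\sigma)+\epsilon(s,t)\big],$$

composed on the right with $\pi_\sigma(\omega)$. Both $\epsilon$ and $\partial_t\epsilon$ are $O((1+|s-t|)^2/m)$. After one integration by parts, the remainder contributes $O(1/m)$ in norm.

The main part is the bounded function $\mathsf g'$ times the multiplier $(-ir'-v_\sigma r)\pi_\sigma$. This multiplier is bounded because $r=O(1/|\omega|)$. Its first factor vanishes at $\lambda_\sigma$ by (6), and its second vanishes at $\lambda_{-\sigma}$. Its modulus is therefore at most $C|1-r|$. Now (11) proves (35).

Telescoping (35) over $k$ steps gives

$$\|\operatorname{ad}(R^k)\psi\|\le C\mathcal L_{R^k}(\psi)^{1/2}+Cm^{-1}\|\psi\|.\tag{36}$$

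*The moment recursion.* For $0\le j\le k$, put $\mathsf z_j(l)=m^{-j/2}Z_l^jR^l\psi$. The binomial formula gives

$$\mathsf z_j(l+k)=\sum_{i=0}^j\binom jim^{-i/2}\operatorname{ad}^i(R^k)\,\mathsf z_{j-i}(l).$$

By (34) and (36), we may apply (15) to this triangular system, with $S=\operatorname{diag}(R^k,\dots,R^k)$ and $\varepsilon=Cm^{-1/2}$. Thus

$$\|\mathsf z(l+k)\|\le(1+C/m)\|\mathsf z(l)\| .$$

Start at the integer $l\in[k,2k)$ congruent to $m$ modulo $k$. For $1\le j\le k$, the operator $Y_l^jR^l$ is uniformly bounded in every polynomially weighted norm, by the same Schur estimates as above. For large $m$, its range is supported in $|t|\ge cm$, because $g_\pm$ vanish near zero. Hence $\|\mathsf z(l)\|\le C\|\psi\|_1$ for a sufficiently large weight exponent.

After at most $m/k$ steps we obtain $\|\mathsf z_k(m)\|\le C\|\psi\|_1$. Since $\mathsf z_k(m)=m^{k/2}Y_m^kR^m\psi$, this proves the proposition. ∎
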